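\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Constraints on the Burn-In of Random Walk Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a geometric convergence bound $M(x)\rho^n$ for random walk Metropolis-Hastings, the factor $M$ measures the cost of starting at $x$. For superexponential targets on $\R^p$ that satisfy the curvature condition, the available bounds make $M$ a negative power of the target density, whichever symmetric proposal is used.

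The worst-case order of $\log M$ is determined here for every $p\ge2$ and every symmetric proposal that has an exponential moment and a density bounded below near the origin. There are exactly two possibilities. If the proposal is elliptically symmetric, then $\log M(x)$ and the burn-in time from $x$ are of order $\|x\|$ on every such target, however light its tails. For every other proposal the worst-case order of $\log M(x)$ is $\|x\|^p$, and so is that of the burn-in, up to logarithmic factors.

In particular, two Gaussian samplers that each have linear burn-in can need $\|x\|^{p-o(1)}$ steps when a coin toss chooses between them at every iteration. The linear bound is also established for Bayesian Poisson regression, where the customary drift function is doubly exponential.
\end{abstract}

\section{Introduction}

Random walk Metropolis-Hastings (RWMH) \cite{hastings, metropolis} is one of the basic Markov chain Monte Carlo algorithms. It is often started without knowing where the target distribution $F$ puts its mass, so it matters how long the chain takes to recover from a poor initialization. A rigorous answer usually comes from geometric ergodicity \cite{joneshobert}, that is, from a bound
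\begin{equation}\label{eq:ge}
d_n(x):=\sup_{B}|P^n(x,B)-F(B)|\le M(x)\rho^n
\end{equation}
for the Markov kernel $P$ and some $0<\rho<1$.

The standard sufficient conditions for \eqref{eq:ge} are that the target density $f$ on $\R^p$ is superexponentially light and satisfies a curvature condition \cite[Theorem 4.3]{jh}; see also \cite{rt}. Bhattacharya and Jones \cite[Theorem 3]{bj} gave explicit constants for spherically symmetric proposals, with $M(x)\le C+f(x)^{-1/2}$, and suggested that other drift functions might do better. A bound of this form gives a burn-in of order $\log(1/f(x))$. It therefore deteriorates without limit as the tails become lighter, although lighter tails ought to help. Its order is also the same for all proposals. How large does $M$ have to be, and does the answer depend on the proposal?

To make the question precise, define the smallest admissible factor and the burn-in by
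\[
M_\rho(x)=\sup_{n\ge0}\rho^{-n}d_n(x),\qquad \tau(x)=\min\{n: d_n(x)\le 1/4\}.
\]
Theorem~\ref{thm:main} shows that light-tailed symmetric proposals fall into two classes. If the proposal is elliptically symmetric, then $\tau(x)$ and, for a suitable $\rho$, $\log M_\rho(x)$ are of order $\|x\|$ for every target satisfying the standard conditions. If it is not, then there is such a target on which the chain sweeps through a region of volume comparable to $\|x\|^p$ before it leaves the tails. No target is worse than that. The proofs use two drift functions that are not powers of $f$, together with a construction that turns any departure from elliptical symmetry into a means of steering the chain.

Several earlier results are related. In one dimension the drift function $e^{s|x|}$ goes back to Mengersen and Tweedie \cite{mt96}, and ballistic motion in the tails is studied in \cite{lzz}. The closest multivariate work is that of Fort, Meyn, Moulines and Priouret \cite[Section 2.1]{fmmp}. They identified the fluid limit of RWMH for elliptical proposals when the rejection regions converge along rays to half-spaces. They also showed that it reaches the origin in finite time for polynomial log-densities with a definite leading term. The linear bound below needs no limiting shape for the rejection regions, and the necessity of elliptical symmetry appears to be new. Recent quantitative work \cite{alpw, brownjones, power} concentrates on $\rho$ and on acceptance probabilities. In the mixing bounds of \cite{alpw, power} the initialization enters through its $\chi^2$-divergence from $F$, and so again through $1/f$.

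Section~\ref{sec:drift} states the assumptions and develops the two drift conditions. Section~\ref{sec:main} contains the main theorem and its consequence for mixtures of proposals. Poisson regression is treated in Section~\ref{sec:poisson}. The longer proofs are in the appendices.

\section{Drift Conditions for RWMH}\label{sec:drift}

Throughout, $p\ge2$, the density $f$ is positive and continuously differentiable, and $U=-\log f$. From $x$ the chain $(X_n)$ proposes $x+Z$, where $Z$ has density $q$, and accepts with probability $\alpha(x,x+Z)$, where $\alpha(x,y)=1\wedge e^{U(x)-U(y)}$. Proposals in $A(x)=\{y:U(y)\le U(x)\}$ are always accepted. Write $\hat x=x/\|x\|$, $B(x,\ell)$ for an open ball, and $|B|$ for the Lebesgue measure of a set $B$. Positive constants $c$ and $C$ may change from line to line.

\begin{assumption}\label{as:target}
The target is superexponential and satisfies the curvature condition:
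\[
\lim_{\|x\|\to\infty}\ip{\hat x}{\nabla U(x)}=\infty,\qquad
\liminf_{\|x\|\to\infty}\frac{\ip{\hat x}{\nabla U(x)}}{\|\nabla U(x)\|}>0 .
\]
\end{assumption}

\begin{assumption}\label{as:proposal}
The proposal satisfies $q(z)=q(-z)$, and there are $q_0,\delta_0,s_0>0$ such that $q\ge q_0$ on $B(0,\delta_0)$ and $S:=E[\|Z\|^2e^{s_0\|Z\|}]<\infty$.
\end{assumption}

The proposal is \emph{spherical} if the law of $Z$ is invariant under orthogonal maps, and \emph{elliptical} if $LZ$ is spherical for some invertible matrix $L$. An invertible linear change of variables maps RWMH chains to RWMH chains and preserves both assumptions. For Assumption~\ref{as:target} this follows from $\ip{x}{\nabla(U\circ L)(x)}=\ip{Lx}{\nabla U(Lx)}$.

Call a continuous $V\ge1$ a \emph{drift function} if $PV$ is bounded on bounded sets and $\limsup_{\|x\|\to\infty}PV(x)/V(x)<1$. Under Assumption~\ref{as:proposal} the chain is irreducible and aperiodic, and bounded sets are small \cite[Theorem 2.2]{rt}. Hence \cite[Theorem 15.0.1]{meyntweedie}, for every drift function $V$ there are $\rho<1$ and $C$ such that
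\begin{equation}\label{eq:MV}
M_\rho(x)\le C\,V(x)\qquad\text{for all }x.
\end{equation}

The first drift function measures progress by the volume of $A(x)$. Let $\mu(I)=|\{y:U(y)\in I\}|$ for Borel $I\subset\R$, and let $\nu$ be the largest measure dominated both by $\mu$ and by one half of Lebesgue measure.

\begin{proposition}\label{prop:volume}
Under Assumptions~\ref{as:target} and~\ref{as:proposal}, $V(x)=\exp\{\nu((-\infty,U(x)])\}$ is a drift function, and
\[
\log V(x)\le|A(x)|\le C(1+\|x\|^p).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

Spherical proposals admit a much smaller drift function, with explicit constants. Assumption~\ref{as:target} provides $\kappa,R_0>0$ and $\eta\in(0,1]$ such that
\begin{equation}\label{eq:quant}
\ip{\hat x}{\nabla U(x)}\ge\max\{\kappa,\ \eta\|\nabla U(x)\|\}\qquad\text{for }\|x\|\ge R_0 .
\end{equation}
For a unit vector $\e$ define the cone $\cC(\e,\omega)=\{t\e+w: t\ge0,\ w\perp\e,\ \|w\|\le\omega t\}$. With $\e_1,\dots,\e_p$ the standard basis, set
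\begin{equation}\label{eq:m}
m=E\big[Z_1(1-e^{-\kappa Z_1/4});\ Z\in\cC(\e_1,\eta/4)\big],\quad
s=s_0\wedge\frac{m}{2S},\quad R_1=2R_0\vee\frac{20S}{\eta m}.
\end{equation}

\begin{proposition}\label{prop:linear}
Suppose that \eqref{eq:quant} and Assumption~\ref{as:proposal} hold and that the proposal is spherical. Then $V(x)=e^{s\|x\|}$ satisfies
\[
PV(x)\le\Big(1-\frac{sm}{2}\Big)V(x)+e^{sR_1}E\big[e^{s\|Z\|}\big]\,1\{\|x\|\le R_1\}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

Unlike the drift constants in \cite{bj}, these require no upper bound on $|\log f|$ and no monotonicity of $q$. They do require the exponential moment, which is not assumed there.

\section{Constraining the Burn-In}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the proposal satisfy Assumption~\ref{as:proposal}.
\begin{enumerate}
\item[(i)] For every target satisfying Assumption~\ref{as:target} there are $\rho<1$ and $c,C>0$ such that, for all large $\|x\|$, both $\tau(x)$ and $\log M_\rho(x)$ lie between $c\|x\|$ and $C\|x\|^p$.
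\item[(ii)] If the proposal is elliptical, then (i) holds with $C\|x\|$ in place of $C\|x\|^p$.
\item[(iii)] If the proposal is not elliptical, then there is an infinitely differentiable target satisfying Assumption~\ref{as:target} for which
\[
\limsup_{\|x\|\to\infty}\frac{\log M_\rho(x)}{\|x\|^p}>0\ \text{ for every }\rho<1,
\qquad
\limsup_{\|x\|\to\infty}\frac{\tau(x)}{(\|x\|/\log\|x\|)^p}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The definitions give
\begin{equation}\label{eq:tauM}
(\tau(x)-1)\log(1/\rho)\le\log(4M_\rho(x)).
\end{equation}
The upper bounds follow from \eqref{eq:MV}, \eqref{eq:tauM} and Propositions~\ref{prop:volume} and~\ref{prop:linear}, after a linear change of variables in case (ii). If $n\le\|x\|/(8E\|Z\|)$, Markov's inequality gives $P^n(x,B(0,\|x\|/2))\le1/4$, whereas $F(B(0,\|x\|/2))\to1$. This and \eqref{eq:tauM} prove the lower bounds, for any target. Part (iii) is proved in Appendix~\ref{app:main}.
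\end{proof}

By \eqref{eq:MV}, part (iii) also shows that no choice of drift function can improve the exponent $p$ in Proposition~\ref{prop:volume}.

The idea behind the theorem is as follows. Far from the origin, think of the outward direction as up. When $U$ is very steep the chain accepts only the proposals that decrease $U$. The curvature condition then stops it from passing directly above an earlier position, but allows nearly vertical level sets. For a spherical proposal, pairing each increment with its mirror image shows that the chain sinks on average, whatever the shape of the level sets. For a proposal that is not elliptical, adding a fine ripple to $U$ changes the direction of the mean step. This freedom is enough to move the chain back and forth without sinking. It can then be led along a tube that fills a cube of side comparable to $\|x\|$, one horizontal layer at a time.

\begin{example}
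Suppose $Z$ has independent coordinates. If it is elliptical, then standardizing the coordinates makes it spherical, so it is Gaussian by Maxwell's theorem \cite[Section III.4]{feller}. Part (iii) therefore applies to all other proposals with independent coordinates that satisfy Assumption~\ref{as:proposal}, including the uniform distribution on a cube. The uniform distribution on a ball falls under part (ii).
\end{example}

\subsection{Combining Proposals}

Proposals are often mixed as a safeguard. For example, the adaptive sampler in \cite{rr} mixes a fitted Gaussian proposal with a small isotropic one. Linear burn-in need not survive mixing, even when the components are held fixed.

\begin{corollary}
Let $\Sigma_1,\Sigma_2$ be positive definite matrices that are not proportional, and let $0<a<1$. There is a smooth target satisfying Assumption~\ref{as:target} with the following property. The RWMH kernels $P_1,P_2$ with increments $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ both have burn-in of order $\|x\|$, while $aP_1+(1-a)P_2$ has burn-in at least $c(\|x\|/\log\|x\|)^p$ along a sequence tending to infinity.
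\end{corollary}
\begin{proof}
The mixture is the RWMH kernel of the mixed proposal, so it suffices to show that this proposal is not elliptical. With $Q_i=u^{\mathsf T}\Sigma_iu$, the kurtosis of $\ip uZ$ is
\[
3+3a(1-a)\left(\frac{Q_1-Q_2}{aQ_1+(1-a)Q_2}\right)^2 .
\]
For an elliptical law it does not depend on $u\ne0$. As $\R^p\setminus\{0\}$ is connected, $Q_1/Q_2$ would then be constant.
\end{proof}

This is reminiscent of Parrondo's paradox \cite{parrondo}, in which a random choice between two losing games is winning.

\section{Application to Bayesian Poisson Regression}\label{sec:poisson}

Let the responses $Y_1,\dots,Y_k$ be independent and Poisson with means $e^{\ip{x_i}{\theta}}$, where the covariates $x_i\in\R^p$ are arbitrary. Let the prior density be proportional to $e^{-g}$, where $\nabla g$ is Lipschitz and $\ip{\theta}{\nabla g(\theta)}\ge c\|\theta\|^2-C$. This includes every Gaussian prior. Up to an additive constant,
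\begin{equation}\label{eq:poisson}
U(\theta)=\sum_{i=1}^k\big(e^{\ip{x_i}{\theta}}-y_i\ip{x_i}{\theta}\big)+g(\theta).
\end{equation}
This model is a motivating example in \cite{bj} because the curvature condition can fail for it. The function $f^{-1/2}$ grows doubly exponentially along any ray on which some $\ip{x_i}{\theta}$ is positive, so the burn-in bound it yields is exponential in $\|\theta\|$. The true order is linear.

\begin{theorem}\label{thm:poisson}
For the posterior \eqref{eq:poisson} and any elliptical proposal satisfying Assumption~\ref{as:proposal}, there are $\rho<1$ and $c,C>0$ such that $\tau(\theta)$ and $\log M_\rho(\theta)$ lie between $c\|\theta\|$ and $C\|\theta\|$ for all large $\|\theta\|$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\section{Final Remarks}

The standard sufficient conditions for geometric ergodicity treat all symmetric proposals alike, but the cost of initialization singles out the elliptical ones. The worst-case order of $\log M_\rho$ has been determined exactly. For the burn-in of non-elliptical proposals, a factor $(\log\|x\|)^p$ remains between the upper and lower bounds.

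The results concern growth in $\|x\|$ for a fixed target and dimension, and the rate $\rho$ in the upper bounds is not claimed to be optimal. The targets in Theorem~\ref{thm:main}(iii) are tailored to the proposal and do not resemble posteriors met in practice. Whether a log-concave target satisfying Assumption~\ref{as:target} can have superlinear burn-in is left open, as is the case of heavy-tailed proposals.

\appendix

\section{Proofs for Section~\ref{sec:drift}}

The first assertion of the following lemma is the cone argument of \cite[Theorem 4.3]{jh}. Let $m(\ell)$ be the expectation defining $m$ in \eqref{eq:m}, restricted further to $\|Z\|<\ell$.

\begin{lemma}\label{lem:reflect}
Let $x\neq0$, $\ell>0$ and $0\le\ell_1\le\ell$. Suppose that $\ip{\hat x}{\nabla U}\ge0$ on $B(x,\ell)$ and
\begin{equation}\label{eq:local}
\ip{\hat x}{\nabla U}\ge\tfrac12\max\{\kappa,\eta\|\nabla U\|\}\quad\text{on }B(x,\ell_1).
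\end{equation}
Then $x-z\in A(x)$ for all $z\in\cC(\hat x,\eta/4)$ with $\|z\|<\ell_1$. If the proposal is spherical, then also
\[
E_x\|X_1\|-\|x\|\le-m(\ell_1)+\frac{S}{2\ell}+\frac{S}{2\|x\|}.
\]
\end{lemma}
\begin{proof}
Let $z=t\hat x+w\in\cC(\hat x,\eta/4)$ with $\|z\|<\ell_1$. On $B(x,\ell_1)$,
\[
\ip z{\nabla U}\ge t\ip{\hat x}{\nabla U}-\frac{\eta t}4\|\nabla U\|\ge\frac t2\ip{\hat x}{\nabla U}\ge\frac{\kappa t}4 .
\]
Hence $U(x-z)\le U(x)$ and $U(x+z)\ge U(x)+\kappa t/4$.

Now put $a(z)=\alpha(x,x+z)$ and $\bar z=z-2\ip{\hat x}z\hat x$. For a spherical proposal $\bar Z$ has the same law as $Z$, so
\[
E[a(Z)\ip{\hat x}Z;\ \|Z\|<\ell]=-E\big[\ip{\hat x}Z_+\{a(\bar Z)-a(Z)\};\ \|Z\|<\ell\big].
\]
The integrand on the right is nonnegative, because $U$ is nondecreasing in the direction $\hat x$ on $B(x,\ell)$. If $z$ is as in the first paragraph, then so is $-\bar z$, and therefore $a(\bar z)-a(z)\ge1-e^{-\kappa t/4}$. The left side is thus at most $-m(\ell_1)$. To conclude, use $E[\ip{\hat x}Z_+;\|Z\|\ge\ell]\le S/(2\ell)$ and $\|x+z\|-\|x\|\le\ip{\hat x}z+\|z\|^2/(2\|x\|)$.
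\end{proof}

If \eqref{eq:quant} holds and $\|x\|\ge2R_0$, the lemma applies with $\ell=\ell_1=\eta\|x\|/4$. Indeed, any $y\in B(x,\ell)$ has $\|y\|\ge R_0$ and $\|\hat y-\hat x\|\le2\|y-x\|/\|x\|\le\eta/2$, so that $\ip{\hat x}{\nabla U(y)}\ge\frac12\ip{\hat y}{\nabla U(y)}$.

\subsection{Proof of Proposition~\ref{prop:volume}}\label{app:volume}

Let $W=\log V$. It is continuous, and $0\le W(x)\le\mu((-\infty,U(x)])=|A(x)|$.

Let $\|x\|\ge R_0$ and let $\sigma$ be a great circle with unit speed and $\sigma(0)=\hat x$. By \eqref{eq:quant}, $U$ is nondecreasing along the spiral $t\mapsto e^{t/\eta}\|x\|\sigma(t)$, $t\ge0$. Every ray from the origin is reached by such a spiral at a time $t\le\pi$, and $U$ increases strictly along the ray from there on. Hence $\|y\|\le e^{\pi/\eta}\|x\|$ for all $y\in A(x)$, which gives the bound on $|A(x)|$.

Put $\Delta=U(x+Z)-U(x)$. When $\Delta>0$, the increment $W(x+Z)-W(x)$ is at most $\Delta/2$. Therefore
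\begin{equation}\label{eq:voldrift}
\frac{PV(x)}{V(x)}\le1+E[e^{-\Delta/2};\Delta>0]-E[1-e^{W(x+Z)-W(x)};\Delta\le0],
\end{equation}
and in particular $PV\le2V$.

The next estimate is as in \cite[Theorem 4.1]{jh}. For fixed $\ell$, the rays meeting $B(x,\ell)$ fill a solid angle $O(\|x\|^{1-p})$, and the infimum of the radial derivative of $U$ on this ball tends to infinity. Polar coordinates give, uniformly in Borel $I\subset\R$,
\begin{equation}\label{eq:slab}
|\{y\in B(x,\ell):U(y)\in I\}|\le o(1)\,|I|\qquad\text{as }\|x\|\to\infty .
\end{equation}
Since $Z$ has a density, $|\Delta|\to\infty$ in probability, and the first expectation in \eqref{eq:voldrift} tends to zero.

By Lemma~\ref{lem:reflect}, the set $A'=A(x)\cap B(x,\delta_0)$ has volume at least some fixed $2c>0$ for large $\|x\|$. Let $\mu_x(I)=|\{y\in A':U(y)\in I\}|$. Then $\mu_x\le\mu$, and by \eqref{eq:slab} $\mu_x$ is eventually dominated by one half of Lebesgue measure. So $\mu_x$ has no atoms and $\mu_x\le\nu$. Let $u_*$ be a median of $\mu_x$. The points $y\in A'$ with $U(y)\le u_*$ have volume at least $c$, and each satisfies
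\[
W(x)-W(y)\ge\mu_x((u_*,U(x)])\ge c .
\]
The second expectation in \eqref{eq:voldrift} is therefore at least $q_0c(1-e^{-c})$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

If $W$ is $1$-Lipschitz and $0<s\le s_0$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ gives
\begin{equation}\label{eq:exp}
Pe^{sW}\le\{1+s(PW-W)+s^2S/2\}\,e^{sW}.
\end{equation}
Take $W(x)=\|x\|$. For $\|x\|>R_1$, apply Lemma~\ref{lem:reflect} with $\ell=\ell_1=\eta\|x\|/4$. Since $m(\ell)\ge m-S/(2\ell)$,
\[
PW(x)-W(x)\le-m+\frac{5S}{\eta\|x\|}\le-\frac{3m}4 .
\]
As $s^2S/2\le sm/4$, this gives $PV(x)\le(1-sm/2)V(x)$. For $\|x\|\le R_1$, use $\|X_1\|\le R_1+\|Z\|$ and $sm\le m^2/(2S)\le1$. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

This appendix proves Theorem~\ref{thm:main}(iii), so the proposal is assumed not to be elliptical. The proof first finds the velocities at which a chain can be steered and builds a long track with those velocities. It then defines a potential that holds the chain on the track. Finally it places a sequence of such tracks in a single target.

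\subsection{Admissible velocities}

For $u\ne0$ and $t\in\R$ let $b_t(u)=E[Z;\ip uZ>t]$. By symmetry,
\begin{equation}\label{eq:bt}
b_{-t}(u)=b_t(u)=-E[Z;\ip uZ<t].
\end{equation}
Define
\[
H(u)=\tfrac12E\big[\ip uZ_++(\ip uZ-1)_+\big],\qquad v(u)=-\nabla H(u)=-\tfrac12\{b_0(u)+b_1(u)\}.
\]
The vector $v(u)$ will turn out to be the mean step on a potential with slope $u$ and a ripple of height one.

The function $H$ is even, convex and strictly increasing along rays, with $c\|u\|\le H(u)\le C\|u\|$. The field $v$ is continuous away from the origin, and $\ip u{v(u)}<0$. Moreover,
\begin{equation}\label{eq:strict}
\ip{u'-u}{v(u')-v(u)}<0\qquad\text{if $u,u'$ are linearly independent.}
\end{equation}
To see this, note that $\ip{u'-u}z\,(1\{\ip{u'}z>t\}-1\{\ip uz>t\})\ge0$ for all $t$ and $z$. For $t=0$ it is positive on a nonempty open cone, and such a cone has positive probability.

For $w\ne0$ let $u_w$ minimize $H$ on the hyperplane $\{u:\ip uw=-1\}$. A point $u$ of this hyperplane is a minimizer exactly when $v(u)\in\R w$, so $u_w$ is unique by \eqref{eq:strict}. Comparison with $-w/\|w\|^2$ gives $\|u_w\|\le C/\|w\|$. It follows that $w\mapsto u_w$ is continuous. It is also odd.

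The next lemma is the only place where the failure of elliptical symmetry is used. The last step of its proof is Eaton's characterization of spherical laws \cite{eaton}.

\begin{lemma}\label{lem:eaton}
There are $w\ne0$ and $\lambda>0$ such that $u_w$ and $u_{\lambda w}$ are linearly independent.
\end{lemma}
\begin{proof}
Otherwise $u_{\lambda w}=u_w/\lambda$ for all $w$ and $\lambda$. Any $u\ne0$ equals $u_w$ for $w=v(u)/|\ip u{v(u)}|$, and then
\[
b_0(u)+b_\lambda(u)=-2v(u/\lambda)\in\R w\qquad\text{for all }\lambda>0 .
\]
Letting $\lambda\to\infty$ shows that $b_0(u)\in\R w$. By \eqref{eq:bt}, $b_t(u)\in\R w$ for every real $t$. If $\Sigma$ is the covariance matrix of $Z$, then $\int_0^\infty b_t(u)\,dt=E[Z\ip uZ_+]=\Sigma u/2$, so $\R w=\R\Sigma u$.

Consequently $E[\ip\zeta Z\mid\ip uZ]=0$ whenever $\zeta\perp\Sigma u$. The derivative of the characteristic function of $Z$ at $u$ therefore vanishes in all such directions $\zeta$. The characteristic function is thus constant on each of the connected ellipsoids $\{u^{\mathsf T}\Sigma u=\text{const}\}$. This makes $\Sigma^{-1/2}Z$ spherical, a contradiction.
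\end{proof}

Fix such a pair $(w_0,\lambda)$, choose a vector $\e$ with $\ip{u_{w_0}}\e>0>\ip{u_{\lambda w_0}}\e$, and let
\[
\cV=\{w\ne0:\ip{u_w}\e>0\}.
\]
This set is open and contains both $w$ and $-\lambda w$ for all $w$ near $w_0$. Choose $p-1$ such vectors $w$ that form a basis together with $\e$. Replacing $Z$ and $\e$ by $LZ$ and $L\e$ replaces $\cV$ by $L\cV$. After a linear change of variables it may therefore be assumed that
\begin{equation}\label{eq:both}
\e=\e_p,\qquad \e_i\in\cV\ \text{ and }-\lambda\e_i\in\cV\quad\text{for }1\le i<p .
\end{equation}
The last coordinate is called the height, and the others are called horizontal.

\begin{lemma}\label{lem:V}
(a) $\cV$ does not meet the ray $[0,\infty)\e$. (b) If $w\in\cV$ and $t>0$, then $w-t\e\in\cV$. (c) There is $T>0$ such that $w-T\e\in\cV$ whenever $\|w\|\le1\vee\lambda$.
\end{lemma}
\begin{proof}
Part (a) follows from $\ip{u_w}w=-1$.

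For (b), let $u=u_w$ and $u'=u_{w-t\e}$. Since $\ip u{w-t\e}<-1$ and $H$ increases strictly along rays, $H(u')<H(u)$. If $\ip{u'}\e\le0$, then $\ip{u'}w\le-1$ and so $H(u)\le H(u')$, a contradiction.

For (c), the vector $u'=u_{w-T\e}$ satisfies $T\ip{u'}\e=1+\ip{u'}w=1+O(1/T)$.
\end{proof}

\subsection{The track}

From now on, constants depend only on the proposal. In particular they do not depend on the parameters $N$ and $K$ introduced below.

\begin{lemma}\label{lem:track}
There are a compact set $\cV_0\subset\cV$ and $\omega_0,c_1>0$ such that for every integer $N\ge2$ there is a smooth curve $\gamma:\R\to\R^p$ with the following properties.
\begin{enumerate}
\item[(a)] $\dot\gamma(t)\in\cV_0$ for all $t$, and each derivative of $\dot\gamma$ is bounded uniformly in $N$.
\item[(b)] $\|\gamma(t)\|\le CN$ for $|t|\le c_1N^p$.
\item[(c)] $\dist(\gamma(t_2)-\gamma(t_1),\cC(\e,\omega_0))\ge c\min\{t_2-t_1,1\}$ for all $t_1<t_2$.
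\end{enumerate}
\end{lemma}
\begin{proof}
For each step $d\in\{\pm\e_1,\dots,\pm\e_{p-1},-\e\}$, an arc from $0$ to $d$ is constructed whose velocity lies in $\cV$ and equals $-T\e$ near both ends. For $d=-\e$ the velocity is constant.

For horizontal $d$, let $w_d\in\cV$ be the positive multiple of $d$ given by \eqref{eq:both}. By Lemma~\ref{lem:V}, the polygonal line from $-T\e$ through $w_d-T\e$ to $w_d$ lies in $\cV$. Let the velocity run smoothly along this line in a short time $h$, remain at $w_d$, and then run back in time $h$. Choose the duration of the middle phase so that the horizontal displacement is $d$. The vertical displacement is $O(h)$. Cancel it by adding to the velocity a smooth vertical bump of size $O(h)$ during the middle phase. For small $h$ the velocity stays in the open set $\cV$, and the height stays in $[-1/4,1/4]$. The horizontal velocity is always a nonnegative multiple of $d$. Let $\cV_0$ be the set of velocities used by these $2p-1$ arcs.

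Take a self-avoiding lattice path that descends vertically from infinity to the top layer of $\{1,\dots,N\}^p$, visits every point of each layer before stepping down to the next, and finally descends vertically forever. Replace each step by its arc, and put time zero halfway through the passage of the cube. Then (a) and (b) hold.

Let $t_1<t_2$, $y=\gamma(t_2)-\gamma(t_1)$ and $\bar t=\min\{t_2-t_1,1\}$. The construction gives $y_p\le1/2$ and $y_p\le C\bar t$.

The vector $y$ does not lie on the ray $[0,\infty)\e$. Indeed, each half-integer height is crossed exactly once, downwards, so $y_p<0$ if a crossing occurs in $[t_1,t_2]$. Between consecutive crossings the horizontal projection moves monotonically along a self-avoiding path. If it agrees at $t_1$ and $t_2$, the horizontal velocity vanishes in between, and then $y_p<0$ by Lemma~\ref{lem:V}(a).

This improves to $\dist(y,[0,\infty)\e)\ge2c\bar t$. When $t_2-t_1$ is below a small fixed threshold, it follows from Taylor's formula, since $\cV_0$ is at positive distance from the ray. Above the threshold, $y_p\le1/2$ shows that the distance exceeds one unless the two arcs involved are within a bounded distance of each other. Up to translation there are finitely many such pairs of arcs, over all $N$, so the claim follows from the previous paragraph by compactness.

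Finally, suppose $z\in\cC(\e,\omega_0)$ and $\|y-z\|<c\bar t$. Then $z_p\le(C+c)\bar t$, so $z$ is within $\omega_0(C+c)\bar t$ of the ray. This is impossible if $\omega_0\le c/(C+c)$, which proves (c).
\end{proof}

By (a) and (c), the curve has a tubular neighbourhood whose radius does not depend on $N$. Each point $y$ in it is written uniquely as $y=\gamma(t)+\xi$, where $\gamma(t)$ is the nearest point of the curve and $\xi\perp\dot\gamma(t)$. The functions $t(y)$ and $\xi(y)$ are smooth, with derivatives bounded uniformly in $N$, and $\nabla\|\xi\|^2=2\xi$.

\begin{lemma}\label{lem:Psi}
There are $a,r,c_0>0$ and, for each $N$, a smooth function $\Psi$ on $\{\|\xi\|\le5r\}$, with first and second derivatives bounded uniformly in $N$, such that:
\begin{enumerate}
\item[(a)] $\ip\e{\nabla\Psi}\ge a$;
\item[(b)] $\ip{\xi/\|\xi\|}{v(\nabla\Psi)}\le-2c_0$ wherever $r\le\|\xi\|\le2r$;
\item[(c)] if $y,y'$ are within $4r$ of the curve and $y'-y\in\cC(\e,\omega_0)$, then either $\Psi(y')\ge\Psi(y)+r$ or the segment $[y,y']$ is within $5r$ of the curve.
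\end{enumerate}
\end{lemma}
\begin{proof}
Let $7a=\min_{w\in\cV_0}\ip{u_w}\e$. Let $\tilde u$ be a smooth uniform approximation to $w\mapsto u_w$ on $\cV_0$, and set
\[
\Psi(y)=-t+\ip{\tilde u(\dot\gamma(t))}\xi+\frac a{2r}\|\xi\|^2 .
\]
Differentiating $\xi=y-\gamma(t)$ gives
\[
\nabla\Psi=\tilde u(\dot\gamma)-\{1+\ip{\tilde u(\dot\gamma)}{\dot\gamma}\}\nabla t+a\xi/r+O(\|\xi\|),
\]
where the implied constant depends on $\tilde u$ but not on $r$. Recall that $\ip{u_w}w=-1$. By choosing first $\tilde u$ and then $r$, the gradient can be made uniformly as close as desired to $u_{\dot\gamma(t)}+a\xi/r$. This gives (a).

Let $w\in\cV_0$, let $\zeta\perp w$ be a unit vector, and let $a\le\sigma\le2a$. Since $v(u_w)\in\R w$, \eqref{eq:strict} gives
\[
\ip\zeta{v(u_w+\sigma\zeta)}=\ip\zeta{v(u_w+\sigma\zeta)-v(u_w)}<0 .
\]
By compactness this is at most $-3c_0$ for some $c_0>0$, and (b) follows from the continuity of $v$.

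For (c), let $t_1=t(y)$ and $t_2=t(y')$. On the tube $|\Psi+t|\le C'r$, with $C'$ independent of $r$. The first alternative therefore holds if $t_1-t_2\ge(2C'+1)r$. If $t_2>t_1$, Lemma~\ref{lem:track}(c) gives $c\min\{t_2-t_1,1\}\le8r$. So, for small $r$, either the first alternative holds or $|t_1-t_2|=O(r)$. In the latter case the chord $[\gamma(t_1),\gamma(t_2)]$ is within $O(r^2)\le r$ of the curve, and $[y,y']$ is within $4r$ of this chord.
\end{proof}

\subsection{Holding the chain on the track}

Magnify the track by a factor $K$. Put $\ell=rK$ and $D(x)=\dist(x,K\gamma(\R))$, and on $\{D\le5\ell\}$ define
\[
\Phi(x)=K\Psi(x/K)+\psi(x_1).
\]
The ripple $\psi:\R\to[0,1]$ is smooth and periodic. It takes each of the values $0$ and $1$ on an interval occupying a fraction $1/2-\epsilon$ of its period, and lies strictly between them elsewhere.

The \emph{greedy chain} moves from $x$ to $x+Z$ if $\Phi(x+Z)<\Phi(x)$, and otherwise stays at $x$. It is killed when an increment has $\|Z\|>\ell$ or when it enters $\{D\ge2\ell\}$.

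\begin{lemma}\label{lem:survive}
There are a ripple $\psi$ and constants $K_0,c_2>0$ such that, for all $N$, all $K\ge K_0$ and all $n$, the greedy chain started at $K\gamma(0)$ survives $n$ steps with probability at least $(1-e^{-c_2K})^{n+1}$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{x:0<\psi(x_1)<1\}$, $J=5(E\|Z\|+c_0)$ and $\tilde D=D+J1_{\mathcal B}$. From a state $x$ with $D(x)<2\ell$, let $\Delta$ be the change in $\tilde D$ in one step if $\|Z\|\le\ell$, and let $\Delta=0$ otherwise. The first aim is to show that
\begin{equation}\label{eq:neg}
E\Delta\le-c_0\qquad\text{when }\ell\le D(x)<2\ell .
\end{equation}
For such $x$ put $u=\nabla\Psi(x/K)$ and $\zeta=\nabla D(x)$, which is $\xi/\|\xi\|$ evaluated at $x/K$. The vector $u$ lies in a fixed compact set not containing the origin. For $\|z\|\le\ell$,
\begin{align*}
\Phi(x+z)-\Phi(x)&=\ip uz+\psi(x_1+z_1)-\psi(x_1)+O(\|z\|^2/K),\\
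D(x+z)-D(x)&=\ip\zeta z+O(\|z\|^2/K).
\end{align*}
For $j\in\{0,1\}$ and integrable $h$, as the period of $\psi$ tends to zero,
\[
\int h(z)1\{\psi(x_1+z_1)=j\}\,dz\to(\tfrac12-\epsilon)\int h(z)\,dz .
\]
The convergence is uniform in $x_1$ and in $h$ ranging over a compact subset of $L^1$, as is seen by approximating $h$ by step functions. It applies to $q(z)$, $\|z\|q(z)$ and $zq(z)$. It also applies to their products with $1\{\ip uz<t\}$ for $t\in\{0,\pm1\}$, which depend continuously on $u$ in $L^1$.

Let $o(1)$ denote a term that can be made small, uniformly in $x$ and $N$, by choosing first $\epsilon$, then the period, and then $K_0$. Then $E[1+\|Z\|;x+Z\in\mathcal B]=o(1)$. Because $Z$ has a density, also $E[1+\|Z\|;|\ip uZ-t|\le C\|Z\|^2/K]=o(1)$ for $t\in\{0,\pm1\}$.

If $\psi(x_1)=i\in\{0,1\}$, these estimates and \eqref{eq:bt} give
\[
E\Delta=\frac12\sum_{j=0}^1E[\ip\zeta Z;\ip uZ<i-j]+o(1)=\ip\zeta{v(u)}+o(1),
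\]
for either value of $i$. By Lemma~\ref{lem:Psi}(b) this can be made at most $-c_0$.

If $x\in\mathcal B$, every increment with $\|Z\|\le\ell$, $\psi(x_1+Z_1)=0$ and $\ip uZ<-C\|Z\|^2/K$ is accepted and leaves $\mathcal B$. This event has probability $1/4+o(1)\ge1/5$, so $E\Delta\le E\|Z\|-J/5=-c_0$. Thus \eqref{eq:neg} holds, and $\psi$ is now fixed.

Since $|\Delta|\le\|Z\|+J$, there is a constant $s>0$ such that $Ee^{s\Delta}\le1$ when $\ell\le D(x)<2\ell$ and $Ee^{s\Delta}\le2$ when $D(x)<\ell$. Let $\phi=1-e^{s(\tilde D-2\ell)}$, whose positive part vanishes on $\{D\ge2\ell\}$, and let $P_\dagger$ be the kernel of the killed chain. Where $\phi(x)>0$,
\[
P_\dagger\phi_+(x)\ge\Pr(\|Z\|\le\ell)\,\phi(x)-(1-\phi(x))(Ee^{s\Delta}-1).
\]
The subtracted term is nonpositive if $D(x)\ge\ell$. If $D(x)<\ell$, then $1-\phi(x)\le e^{s(J-\ell)}\le1/2$ for large $K$, so the subtracted term is at most $2e^{s(J-\ell)}\phi(x)$. Also $\Pr(\|Z\|>\ell)\le Ce^{-s_0\ell}$. Hence, for suitable $c_2$ and $K_0$,
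\[
P_\dagger\phi_+\ge(1-e^{-c_2K})\phi_+\qquad\text{and}\qquad\phi(K\gamma(0))\ge1-e^{-c_2K}.
\]
Iterating and using $\phi_+\le1$ proves the lemma.
\end{proof}

Define the open tube
\[
\cT=\{x:D(x)<4\ell,\ |t(x/K)|<c_1N^p\}.
\]
By Lemma~\ref{lem:track}(b), $\cT\subset B(0,C_1KN)$ for a constant $C_1\ge1$. An increment of length at most $\ell$ from a point with $D<2\ell$ changes $t(x/K)$ by a bounded amount. There is therefore $c_3>0$ such that, if the greedy chain survives $n=\lfloor c_3N^p\rfloor$ steps, all of its states and proposed states up to that time lie in $\cT$.

\subsection{Extension to the whole space}

On $\{D\le5\ell\}$, $\ip\e{\nabla\Phi}\ge a$, because the ripple does not depend on the height. Also $\|\nabla\Phi\|\le C_2$ there. Let $\omega=\min\{\omega_0,a/C_2,1\}$, and enlarge $K_0$ so that $rK_0\ge1$. Then
\begin{equation}\label{eq:mono}
\Phi(x')\ge\Phi(x)\qquad\text{whenever }x,x'\in\cT\text{ and }x'-x\in\cC(\e,\omega).
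\end{equation}
Indeed, under the first alternative of Lemma~\ref{lem:Psi}(c) the difference is at least $rK-1$. Under the second, $\Phi$ is nondecreasing along the segment from $x$ to $x'$.

Let $\delta\in(0,1/10)$ be a small constant, chosen below in terms of $\omega$, and put $R=C_1KN/\delta$. Translate the whole construction by $R\e$, so that $\cT\subset B(R\e,\delta R)$. Let $\Phi_0$ be an increasing affine function of $\Phi$ with values in $[1/2,1]$ on $\cT$, and set $\Phi_0=0$ outside $\cT$.

\begin{lemma}\label{lem:extend}
There are smooth functions $G_\sigma:\R^p\to[0,1]$, $0<\sigma\le1$, such that $G_\sigma(x)=0$ for $\|x\|\le R/2$, $G_\sigma(x)=1$ for $\|x\|\ge2R$,
\begin{equation}\label{eq:curvG}
\ip{\hat x}{\nabla G_\sigma(x)}\ge\frac\omega4\|\nabla G_\sigma(x)\|\qquad\text{for all }x\neq0,
\end{equation}
and $G_\sigma\to\Phi_0$ pointwise on $\cT$ as $\sigma\to0$.
\end{lemma}
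\begin{proof}
The function $x\mapsto\sup\{\Phi_0(x-z):z\in\cC(\e,\omega)\}$ is lower semicontinuous and is nondecreasing in every direction of $\cC(\e,\omega)$. It vanishes below height $(1-\delta)R$, and it equals $\Phi_0$ on $\cT$ by \eqref{eq:mono}. Let $\Phi_\sigma$ be its convolution with a smooth probability density supported in $B(0,\sigma)$. Then $\Phi_\sigma\to\Phi_0$ on $\cT$. Moreover $\ip z{\nabla\Phi_\sigma}\ge0$ for all $z\in\cC(\e,\omega)$, which implies $\ip\e{\nabla\Phi_\sigma}\ge\frac\omega2\|\nabla\Phi_\sigma\|$.

Write $x^\circ$ for the horizontal part of $x$, and let $\|x\|_*=(x_p^2+4\|x^\circ\|^2)^{1/2}$. Let $\chi_1$ be a smooth nondecreasing function of $\|x\|$ that rises from $0$ to $1$ between $(1-2\delta)R$ and $(1-\delta)R$. Let $\chi_2$ be a smooth nondecreasing function of $\|x\|_*$ that rises from $0$ to $1$ between $(1+2\delta)R$ and $(1+3\delta)R$. Set
\[
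G_\sigma=\chi_2+(1-\chi_2)\chi_1\Phi_\sigma .
\]
This has the required values for $\|x\|\le R/2$ and $\|x\|\ge2R$, and it equals $\Phi_\sigma$ on $B(R\e,\delta R)$. Its gradient is
\[
(1-\chi_1\Phi_\sigma)\nabla\chi_2+(1-\chi_2)\Phi_\sigma\nabla\chi_1+(1-\chi_2)\chi_1\nabla\Phi_\sigma .
\]
The vectors $y$ with $\ip{\hat x}y\ge\frac\omega4\|y\|$ form a convex cone, so it suffices to check each term. The first two belong to the cone because $\ip{\hat x}{\nabla\chi_i}\ge\frac12\|\nabla\chi_i\|$. Where the third is nonzero, $x_p>0$, $\|x\|\ge(1-2\delta)R$ and $\|x\|_*\le(1+3\delta)R$. There
\[
3\|x^\circ\|^2=\|x\|_*^2-\|x\|^2\le11\delta R^2 ,
\]
so $\|\hat x-\e\|\le\omega/4$ if $\delta$ is small enough. The third term then belongs to the cone as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

Choose pairs $(K_k,N_k)$, $k\ge1$, with $K_k\ge K_0$ as follows. For odd $k$, let $K_k=\lceil(p+1)c_2^{-1}\log N_k\rceil$. For even $k$, let $K_k$ take each integer value above $K_0$ infinitely often. Let $N_k\to\infty$ so quickly that the radii $R_k=C_1K_kN_k/\delta$ satisfy $R_{k+1}\ge4R_k$. Denote the corresponding tubes, functions and starting points by $\cT_k$, $G_{k,\sigma}$ and $x^{(k)}$, and let $n_k=\lfloor c_3N_k^p\rfloor$. For numbers $\beta_k\ge1$ to be chosen, define
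\[
f(x)\propto\exp\Big\{-\|x\|^2-\sum_{k\ge1}\beta_kG_{k,1/\beta_k}(x)\Big\}.
\]
The sum is locally finite, so $f$ is smooth and positive. Inequality \eqref{eq:curvG} is preserved under sums, as in the results on products of densities in \cite[Theorem 4.4]{jh} and \cite[Proposition 4]{bj}. Hence
\[
\ip{\hat x}{\nabla U(x)}\ge\max\Big\{2\|x\|,\ \frac\omega4\|\nabla U(x)\|\Big\},
\]
and Assumption~\ref{as:target} holds for any choice of the $\beta_k$.

On $\cT_k$ all terms of the sum other than the $k$th are constant. For $x,y\in\cT_k$, the probability $\alpha(x,y)$ therefore depends on $\beta_k$ alone. If $\Phi(x)\ne\Phi(y)$, it tends to $1\{\Phi(y)<\Phi(x)\}$ as $\beta_k\to\infty$. Run the RWMH chain and the greedy chain from $x^{(k)}$ with the same increments. Ties in $\Phi$ have probability zero, because $\nabla\Phi\neq0$. By dominated convergence, the probability that the greedy chain survives $n_k$ steps and the two chains agree throughout tends to the survival probability. On this event $X_{n_k}\in\cT_k$.

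The normalizing integral of $f$ is at least $\int_{B(0,1)}e^{-\|x\|^2}dx$. Hence, uniformly in the other $\beta_j$,
\[
F(\cT_k)\le C\int_{\cT_k}\exp\{-\beta_kG_{k,1/\beta_k}(x)\}\,dx\to0\qquad\text{as }\beta_k\to\infty .
\]
By Lemma~\ref{lem:survive}, each $\beta_k$ can thus be fixed, independently of the others, so that
\begin{equation}\label{eq:final}
d_{n_k}(x^{(k)})\ge P^{n_k}(x^{(k)},\cT_k)-F(\cT_k)\ge\tfrac12(1-e^{-c_2K_k})^{n_k+1}.
\end{equation}

Note that $\|x^{(k)}\|$ is of order $K_kN_k$. Along odd $k$, $(n_k+1)e^{-c_2K_k}\to0$, so the right side of \eqref{eq:final} eventually exceeds $1/4$. Since $d_n$ is nonincreasing in $n$,
\[
\tau(x^{(k)})>n_k\ge c\,\big(\|x^{(k)}\|/\log\|x^{(k)}\|\big)^p .
\]
Given $\rho<1$, choose an integer $K>K_0$ with $1-e^{-c_2K}\ge\rho^{1/2}$. Along the even $k$ with $K_k=K$, \eqref{eq:final} gives $M_\rho(x^{(k)})\ge\frac12\rho^{(1-n_k)/2}$, and eventually $n_k\ge cK^{-p}\|x^{(k)}\|^p$. Undoing the linear change of variables affects only the constants. \qed

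\section{Proofs for Section~\ref{sec:poisson}}\label{app:poisson}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The lower bounds were obtained for all targets in the proof of Theorem~\ref{thm:main}. A linear change of variables preserves the form of \eqref{eq:poisson}, so the proposal may be taken spherical. Write $U=\Lambda+G$ with $\Lambda(\theta)=\sum_ie^{\ip{x_i}\theta}$. Then $\|\nabla\Lambda\|\le C\Lambda$, and for large $\|\theta\|$,
\[
\ip\theta{\nabla G(\theta)}\ge c\|\theta\|^2,\qquad\|\nabla G(\theta)\|\le C\|\theta\| .
\]
The functions $W_0(\theta)=\|\theta\|$ and $W_1(\theta)=\log(1+\|\theta\|+\Lambda(\theta))$ are Lipschitz. It suffices to find $\epsilon>0$ such that $W=W_0+\epsilon W_1$ satisfies
\begin{equation}\label{eq:goal}
\limsup_{\|\theta\|\to\infty}\{PW(\theta)-W(\theta)\}<0 .
\end{equation}
For then $e^{sW}$ is a drift function for small $s$ by \eqref{eq:exp}, and \eqref{eq:MV} and \eqref{eq:tauM} give the upper bounds.

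Consider first any sequence along which $\|\theta\|\to\infty$ and $\Lambda(\theta)/\|\theta\|\to\infty$. Along a subsequence, $e^{\ip{x_i}\theta}/\Lambda(\theta)\to w_i$ for each $i$. With $h(z)=\sum_iw_ie^{\ip{x_i}z}$,
\[
W_1(\theta+z)-W_1(\theta)\to\log h(z),\qquad\frac{U(\theta+z)-U(\theta)}{\Lambda(\theta)}\to h(z)-1 .
\]
Let $I=\{i:w_i>0\}$. By dominated convergence,
\[
PW_1(\theta)-W_1(\theta)\to E[0\wedge\log h(Z)]\le E\Big[0\wedge\max_{i\in I}\ip{x_i}Z\Big].
\]
Eventually $\ip{x_i}\theta>0$ for all $i\in I$. The open cone $\{z:\max_{i\in I}\ip{x_i}z<0\}$ is therefore nonempty, and the right side is negative. There are finitely many possible sets $I$. It follows that there are $T,c'>0$ such that
\begin{equation}\label{eq:W1}
PW_1(\theta)-W_1(\theta)\le-c'\qquad\text{if }\|\theta\|\ge T\text{ and }\Lambda(\theta)\ge T\|\theta\| .
\end{equation}

Next fix $\ell\ge1$. Since $te^t\ge-1$, the sum $\ip\theta{\nabla\Lambda(y)}=\sum_i\ip{x_i}\theta e^{\ip{x_i}y}$ is bounded below, uniformly in $\theta$ and $y\in B(\theta,\ell)$. Together with the bounds on $\nabla G$, this gives $\ip{\hat\theta}{\nabla U}\ge c\|\theta\|$ on $B(\theta,\ell)$ for all large $\|\theta\|$, with $c$ independent of $\ell$. Apply Lemma~\ref{lem:reflect} with $\ell_1=0$ and then let $\ell\to\infty$. This yields
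\begin{equation}\label{eq:W0}
\limsup_{\|\theta\|\to\infty}\{PW_0(\theta)-W_0(\theta)\}\le0 .
\end{equation}
By \eqref{eq:W1} and \eqref{eq:W0}, \eqref{eq:goal} holds in the region $\Lambda(\theta)\ge T\|\theta\|$ for every $\epsilon>0$.

In the region $\Lambda(\theta)<T\|\theta\|$, one also has $\|\nabla U\|\le C(1+T)\|\theta\|$ on $B(\theta,1)$. For large $\|\theta\|$, \eqref{eq:local} then holds with $\ell_1=\kappa=1$ and some fixed $\eta>0$. By Lemma~\ref{lem:reflect}, the upper limit in \eqref{eq:W0} over this region is at most $-m(1)<0$. Since $PW_1-W_1$ is bounded, \eqref{eq:goal} holds here too once $\epsilon$ is small enough.
\end{proof}

\end{document}
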